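# Strong convergence of the Halpern–Tseng method with general strongly convex kernels in Banach spaces, under a sharp condition on the anchoring weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive inertial Halpern–Tseng method for the sum of a monotone Lipschitz operator and a maximal monotone operator. The space is any real Banach space, and the Bregman kernel $h$ is any proper, lower semicontinuous, strongly convex function for which the resolvent steps exist. Suppose that the problem has a solution, in the sense of Minty, at which $h$ is finite. We prove that the iterates converge in norm to the Bregman projection of the anchor if the anchoring weights satisfy $\psi_k\to0$, $\sum\psi_k=\infty$ and $\limsup(1/\psi_k-1/\psi_{k+1})<1$. This covers the entropy on $L^1$ and solutions on the boundary of $\operatorname{dom}h$. The last condition is unnecessary if some solution is interior to $\operatorname{dom}h$. In general it cannot be omitted, even for a $2\times2$ game with an entropy kernel. An example with a nonsmooth kernel and a suitable choice of subgradients shows that "$<1$" cannot be replaced by "$\le1$".

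**Mathematics Subject Classification:** 47H05; 47J25; 65K15

**Keywords:** Monotone inclusion; Tseng's method; Halpern iteration; Bregman distance; Nonreflexive Banach space

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $C\subset X$ be closed and convex, with normal cone $N_C$. We consider the monotone inclusion problem
$$0\in(\Phi+\Psi+N_C)u,\tag{1.1}$$
where $\Phi:C\to X^*$ is monotone and Lipschitz and $\Psi:X\to2^{X^*}$ is maximal monotone. If $\operatorname{dom}\Psi\subset C$, and in particular if $C=X$, this is the problem $0\in(\Phi+\Psi)u$. If $\Psi=0$, it is a variational inequality.

In Hilbert space, the forward-backward method of Lions and Mercier [14] requires more than monotonicity of $\Phi$. Tseng [21] removed this restriction with a second forward step:
$$s_k=(I+\kappa_k\Psi)^{-1}(q_k-\kappa_k\Phi q_k),\qquad q_{k+1}=s_k-\kappa_k(\Phi s_k-\Phi q_k).$$
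Shehu [17] carried the method to 2-uniformly convex, uniformly smooth spaces. Sunthrayuth et al. [20] gave weakly convergent Bregman versions in reflexive spaces that do not use the Lipschitz constant.

Abass, Aphane and Oyewole [1] added inertia and a Halpern step [9] with anchor $v$:
$$\begin{cases}\nabla h(r_k)=\nabla h(q_k)+\sigma_k(\nabla h(q_k)-\nabla h(q_{k-1})),\\ s_k=(\nabla h+\kappa_k\Psi)^{-1}(\nabla h(r_k)-\kappa_k\Phi r_k),\\ \nabla h(t_k)=\nabla h(s_k)-\kappa_k(\Phi s_k-\Phi r_k),\\ \nabla h(q_{k+1})=\psi_k\nabla h(v)+(1-\psi_k)\nabla h(t_k).\end{cases}\tag{1.2}$$
Here $\kappa_k$ is self-adaptive and $\sigma_k$ is safeguarded. Their Theorem 3.7 asserts strong convergence under
$$\psi_k\in(0,1),\qquad\psi_k\to0,\qquad\textstyle\sum_k\psi_k=\infty.\tag{1.3}$$
It assumes that $h$ is strongly convex, Legendre, uniformly Fréchet differentiable and bounded on bounded sets, and that $\nabla h$ is weakly sequentially continuous.

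**Remark 1.1.** These hypotheses force $h$ to be finite everywhere and $X$ to be reflexive (see [24, Sect. 3.5]). They exclude the entropy, which is the kernel of the first experiment in [1]. Uniform differentiability is also assumed in the quantitative theory of Bregman–Halpern iterations of Pischke and Kohlenbach [16]. Its role is to turn a short step into a small residual, and this implication fails near the boundary of $\operatorname{dom}h$.

Several results are known for kernels with a restricted domain. Solodov and Svaiter [19] proved convergence of an unanchored hybrid proximal method in finite dimensions, under continuity conditions on the kernel at the boundary. Hsieh et al. [11] obtained bounds for averages of entropic mirror-prox iterates on spaces of measures. Cen et al. [6] proved linear convergence for matrix games with a fixed entropy penalty. Bayraktar et al. [4] study entropic mirror-prox for measure-valued variational inequalities on finite meshes, including selection by a vanishing penalty. We know of no strong convergence theorem for (1.2) with a general strongly convex kernel.

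We prove such a theorem under the additional condition
$$\limsup_{k\to\infty}\Big(\frac1{\psi_k}-\frac1{\psi_{k+1}}\Big)<1.\tag{1.4}$$
Every nonincreasing sequence satisfies (1.4). So does every null sequence satisfying the condition $\psi_{k+1}-\psi_k=o(\psi_{k+1}^2)$ of Lions [13]. Our contributions are as follows.

(i) Suppose that the resolvent steps exist and that $h$ is finite at some solution. Under (1.3) and (1.4), the method converges strongly in any Banach space, for any proper, lower semicontinuous, strongly convex $h$ (Theorem 3.6(a)). The kernel may be nonsmooth, and its domain may have empty interior.

(ii) If some solution is interior to $\operatorname{dom}h$, then (1.3) suffices (Theorem 3.6(b)). This gives the conclusion of [1] with no differentiability, boundedness or weak continuity hypothesis on $h$.

(iii) If $h$ is finite at no solution, the Bregman distance from the averaged iterates to the anchor tends to infinity (Theorem 3.6(c)). In the solvable case we also give an explicit error bound for $\psi_k=2/(k+2)$, constant steps and no inertia (Proposition 3.7).

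(iv) For an entropy kernel in the plane, (1.3) is insufficient, even together with Wittmann's condition $\sum|\psi_{k+1}-\psi_k|<\infty$ [23] (Example 4.2).

(v) The constant in (1.4) is sharp for the class in (i). Convergence can fail when the upper limit equals $1$, for a nonsmooth kernel and an admissible choice of subgradients (Example 4.3).

## 2 Preliminaries

Throughout, $h:X\to(-\infty,+\infty]$ is proper, lower semicontinuous and $\varphi$-strongly convex, with $\varphi>0$:
$$h(tx+(1-t)y)\le th(x)+(1-t)h(y)-\tfrac\varphi2t(1-t)\|x-y\|^2\qquad(0<t<1).$$
We take $C$ to be the closure of $\operatorname{dom}h$. The operator $\Phi:C\to X^*$ is monotone and $L$-Lipschitz, and $\Psi$ is maximal monotone.

We recall some standard facts that do not need reflexivity (cf. [24, Sect. 3.5]). For $x^*\in X^*$, minimizing sequences of $h-x^*$ are Cauchy, so $h-x^*$ has a unique minimizer in $X$. The conjugate $h^*$ is finite and Fréchet differentiable, and $\nabla h^*(x^*)$ is this minimizer. The map $\nabla h^*=(\partial h)^{-1}$ is $(1/\varphi)$-Lipschitz.

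Put
$$V(y,x^*)=h(y)-\langle x^*,y\rangle+h^*(x^*).$$
If $x^*=\nabla h(x)$, this is the Bregman distance $G_h(y,x)$. For $y,z\in\operatorname{dom}h$, $x=\nabla h^*(x^*)$ and $e^*,z^*\in X^*$, we have
$$V(y,x^*)\ge\tfrac\varphi2\|y-x\|^2,\qquad V(x,x^*)=0,\tag{2.1}$$
$$0\le V(y,x^*+e^*)-V(y,x^*)-\langle e^*,x-y\rangle\le\tfrac1{2\varphi}\|e^*\|^2,\tag{2.2}$$
$$V(y,x^*)-V(y,z^*)=V(z,x^*)-V(z,z^*)+\langle x^*-z^*,z-y\rangle.\tag{2.3}$$

**Definition 2.1.** Let $\mathcal G=\{(y,y^*):y\in\operatorname{dom}h,\ y^*\in(\Phi+\Psi)y\}$. The set of Minty solutions at which $h$ is finite is
$$\Omega_h=\{x\in\operatorname{dom}h:\ \langle y^*,x-y\rangle\le0\text{ for all }(y,y^*)\in\mathcal G\}.$$
For $v^*\in X^*$, the Bregman projection $\operatorname{Proj}(v^*)$ is the minimizer of $V(\cdot,v^*)$ on $\Omega_h$.

The set $\Omega_h$ is convex. By monotonicity it contains every solution of (1.1) in $\operatorname{dom}h$. Lemma 2.3 shows that the projection exists whenever $\Omega_h\neq\emptyset$.

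Replacing $h$ by $V(\cdot,v^*)$ only translates the second argument of $V$, and the dual iterates below, by $-v^*$. In the proofs of Sections 2 and 3 we therefore assume
$$v^*=0,\qquad h=V(\cdot,0)\ge0.\tag{2.4}$$

**Lemma 2.2.** *Suppose that*
$$\textstyle\bigcup_{t>0}t(\operatorname{dom}h-\operatorname{dom}\Psi)=X,\tag{2.5}$$
*as is the case if $\operatorname{dom}h=X$ or $\operatorname{dom}\Psi=X$. Then:*

(i) *$\partial h+\kappa\Psi$ is onto $X^*$ for every $\kappa>0$;*

(ii) *$\Omega_h$ is exactly the set of solutions of (1.1) in $\operatorname{dom}h$.*

*Proof.* (i) We adapt the argument of Simons and Zălinescu [18]. After scaling $\Psi$ and subtracting a constant from it, it suffices to show that $0$ is in the range of $\partial h+\Psi$. The Fitzpatrick function
$$F(x,x^*)=\sup_{y^*\in\Psi y}\{\langle y^*,x\rangle+\langle x^*,y\rangle-\langle y^*,y\rangle\}$$
satisfies $F(x,x^*)\ge\langle x^*,x\rangle$, with equality exactly on the graph of $\Psi$ [8]. Put $H(x,x^*)=h(x)+h^*(-x^*)$. Then $F+H\ge0$, and $\operatorname{dom}H-\operatorname{dom}F$ contains $(\operatorname{dom}h-\operatorname{dom}\Psi)\times X^*$.

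By the Attouch–Brezis theorem [3], Fenchel duality holds with dual attainment for two proper lower semicontinuous convex functions on a Banach space if the difference of their domains generates the whole space as a cone. Hence some $(z^*,z)\in X^*\times X^{**}$ satisfies
$$F^*(z^*,z)+h^*(-z^*)+h^{**}(z)\le0.$$
In particular, $h^*-z$ is bounded below on $X^*$. Its gradient is Lipschitz, so $\inf_{x^*}\|\nabla h^*(x^*)-z\|=0$. Since $X$ is closed in $X^{**}$, we get $z\in X$.

Now $F^*(z^*,z)\ge F(z,z^*)\ge\langle z^*,z\rangle$ and $h^*(-z^*)+h(z)\ge-\langle z^*,z\rangle$. All these inequalities must be equalities. Thus $z^*\in\Psi z$ and $-z^*\in\partial h(z)$.

(ii) Let $x\in\Omega_h$ and $h_n=h/n+(L+1)\|\cdot-x\|^2$. Part (i), applied to $h_n$, gives $y_n$ and $z_n^*\in\partial h_n(y_n)$ with $-\Phi x-z_n^*\in\Psi y_n$. Since $x\in\Omega_h$,
$$(L+1)\|y_n-x\|^2-\frac{h(x)}n\le\langle z_n^*,y_n-x\rangle\le\langle\Phi y_n-\Phi x,y_n-x\rangle\le L\|y_n-x\|^2.$$
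Hence $y_n\to x$. For $z\in\operatorname{dom}h$ and $a^*\in\Psi a$ we have
$$\langle z_n^*,z-y_n\rangle\le h_n(z),\qquad\langle z_n^*+\Phi x+a^*,y_n-a\rangle\le0.\tag{2.6}$$
So $\langle z_n^*,z-a\rangle$ is bounded above. By (2.5) and the uniform boundedness principle, $\{z_n^*\}$ is bounded.

Let $z^*$ be a weak* cluster point. The second inequality in (2.6) and maximality give $-\Phi x-z^*\in\Psi x$. The first gives $\langle z^*,z-x\rangle\le(L+1)\|z-x\|^2$ on the convex set $\operatorname{dom}h$, whence $z^*\in N_C(x)$. ∎

The next lemma replaces the usual analysis of weak cluster points. Let $\mathcal K$ be the convex cone of affine functions
$$\ell(x)=\sum_{i=1}^m\lambda_i\langle y_i^*,x-y_i\rangle,\qquad\lambda_i\ge0,\quad(y_i,y_i^*)\in\mathcal G.\tag{2.7}$$
Write $\ell'=\sum\lambda_iy_i^*$ and $d(\ell)=\min(h+\ell)$.

**Lemma 2.3.** *We have $\sup_{\ell\in\mathcal K}d(\ell)=\inf_{\Omega_h}h$, where $\inf\emptyset=\infty$. If $\Omega_h\ne\emptyset$, the infimum is attained at a unique point.*

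*Proof.* Let $\bar d$ be the supremum. Since each $\ell$ is nonpositive on $\Omega_h$, we have $\bar d\le\inf_{\Omega_h}h$. We may therefore assume $\bar d<\infty$. Choose $\ell_n$ with $d(\ell_n)\ge\bar d-n^{-2}$, and let $x_n$ minimize $h+\ell_n$. Then
$$h+\ell_n\ge\bar d-n^{-2}+\tfrac\varphi2\|\cdot-x_n\|^2.\tag{2.8}$$
Averaging two of these inequalities gives
$$\bar d\ge d\big(\tfrac12(\ell_n+\ell_m)\big)\ge\bar d-\tfrac12(n^{-2}+m^{-2})+\tfrac\varphi8\|x_n-x_m\|^2.$$
So $x_n$ converges to some $x$. For $\ell\in\mathcal K$, (2.8) gives
$$\bar d\ge d(\ell_n+\ell/n)\ge\bar d-\frac1{n^2}+\frac{\ell(x_n)}n-\frac{\|\ell'\|^2}{2\varphi n^2}.$$
Hence $\ell(x)\le0$.

Finally, let $z_n$ minimize $h+(1-1/n)\ell_n$. The minimum is at most $\bar d$, so (2.8) yields
$$h(z_n)+(n-1)\tfrac\varphi2\|z_n-x_n\|^2\le\bar d+1/n.$$
Thus $z_n\to x$, and $h(x)\le\bar d$ by lower semicontinuity. Therefore $x\in\Omega_h$ attains the infimum, which equals $\bar d$. Uniqueness follows from strict convexity. ∎

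The use of positive parts of increments, for which the following lemma is designed, goes back to Alvarez and Attouch [2].

**Lemma 2.4.** *Let $\alpha_k>0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Let $\theta,\varepsilon>0$, $\sigma\in[0,1)$ and $N\in\mathbb N$. Suppose that nonnegative sequences satisfy, for large $k$,*
$$(1+\theta\alpha_k)E_{k+1}+Z_k\le E_k+\sigma\Delta_k+e_k,\qquad\Delta_{k+1}\le\sigma\Delta_k+e_k,$$
$$e_k\le\varepsilon(\alpha_k+\alpha_{k-1})+o(1)\textstyle\sum_{j=k-N}^kZ_j.$$
*Then $\limsup E_k\le9\varepsilon/(\theta(1-\sigma))$.*

*Proof.* Put $R_1=0$ and $R_{k+1}=(R_k+Z_k)/2$. Then $Z_k=2R_{k+1}-R_k$ and $\sum_{j=k-N}^kZ_j\le2^{N+1}R_{k+1}$. Let $M=2/(1-\sigma)$, so that $(M+1)\sigma\le M-1$. Adding $M$ times the second inequality to the first gives
$$(1+\theta\alpha_k)E_{k+1}+2R_{k+1}+M\Delta_{k+1}\le E_k+R_k+(M-1)\Delta_k+(M+1)e_k.$$
Set $U_k=E_k+R_k+(M-1)\Delta_k+(M+1)\varepsilon\alpha_{k-1}$. For large $k$ it follows that
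$$(1+\theta\alpha_k)U_{k+1}\le U_k+3(M+1)\varepsilon\alpha_k.$$
Since $\prod(1+\theta\alpha_k)=\infty$, we obtain $\limsup U_k\le3(M+1)\varepsilon/\theta$. ∎

## 3 Main result

**Assumption 3.1.**

(R1) $X$ is a real Banach space, and $h$ is proper, lower semicontinuous and $\varphi$-strongly convex.

(R2) $\Phi$ is monotone and $L$-Lipschitz on $C=\overline{\operatorname{dom}h}$, and $\Psi$ is maximal monotone.

(R3) $\partial h+\kappa\Psi$ is onto $X^*$ for every $\kappa>0$.

Condition (R3) says that the resolvent steps can be carried out. It follows from (2.5).

Since $\nabla h$ need not exist, we store dual variables, as in dual extrapolation [15]. The primal iterates $q_k,r_k,s_k,t_k$ are the images of $q_k^*,r_k^*,s_k^*,t_k^*$ under $\nabla h^*$.

**Algorithm 3.2.**

*Initialization:* Choose $v^*,q_0^*,q_1^*\in X^*$, $\kappa_1>0$, $\sigma\in[0,1)$, $\rho>0$ and $0<\omega<\min\{\rho,1/\rho\}$. Let $\{\psi_k\}$ satisfy (1.3), and let $0\le\pi_k=o(\psi_k)$.

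*Step 1:* Choose $\sigma_k\in[0,\sigma]$ with $\sigma_k\|q_k^*-q_{k-1}^*\|^2\le\pi_k$. Put $r_k^*=q_k^*+\sigma_k(q_k^*-q_{k-1}^*)$, and choose any $s_k^*$ such that
$$r_k^*-\kappa_k\Phi r_k\in s_k^*+\kappa_k\Psi s_k.$$

*Step 2:* Put $t_k^*=s_k^*-\kappa_k(\Phi s_k-\Phi r_k)$ and
$$\kappa_{k+1}=\min\Big\{\kappa_k,\ \frac{\omega\big(\rho V(s_k,r_k^*)+\rho^{-1}V(t_k,s_k^*)\big)}{\langle\Phi s_k-\Phi r_k,s_k-t_k\rangle}\Big\},\tag{3.1}$$
with $\kappa_{k+1}=\kappa_k$ if the denominator vanishes.

*Step 3:* Put $q_{k+1}^*=\psi_kv^*+(1-\psi_k)t_k^*$.

For finite differentiable $h$, this is (1.2). For nonsmooth $h$, the subgradient $s_k^*$ need not be unique, and our results hold for every choice. The same freedom appears in the unified mirror descent of Juditsky et al. [12].

**Remark 3.3.** The restrictions $\sigma<1$ and $\omega<\min\{\rho,1/\rho\}$ are used in the proofs of [1], although they are not listed there. The inertial safeguard of [1] involves an unspecified gauge, which we take to be $t^2$. We do not need its second safeguard.

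The step size printed in [1] has $V(s_k,t_k^*)$ in place of $V(t_k,s_k^*)$, whereas estimate (3.12) of that paper needs the latter. Lemma 3.4 and Theorem 3.6 also hold for the printed rule, with the same proofs, if $\omega(\rho+1/\rho)<1$.

**Lemma 3.4.** *The sequence $\{\kappa_k\}$ is nonincreasing, with limit $\kappa\ge\min\{\kappa_1,\omega\varphi/L\}$. There is $\mu\in(0,1)$ such that, for large $k$,*
$$V(s_k,t_k^*)\le\mu V(s_k,r_k^*).\tag{3.2}$$
*If $\kappa_1\le\omega\varphi/L$, the step size is constant and (3.2) holds for all $k$.*

*Proof.* By (2.3),
$$\kappa_k\langle\Phi s_k-\Phi r_k,s_k-t_k\rangle=\langle s_k^*-t_k^*,s_k-t_k\rangle=V(s_k,t_k^*)+V(t_k,s_k^*)\ge0.$$
As in [1], the numerator in (3.1) is at least $\omega\varphi\|s_k-r_k\|\|s_k-t_k\|$, while the denominator is at most $L\|s_k-r_k\|\|s_k-t_k\|$. This proves the claims about $\kappa_k$. Moreover,
$$V(s_k,t_k^*)+V(t_k,s_k^*)\le\frac{\omega\kappa_k}{\kappa_{k+1}}\big(\rho V(s_k,r_k^*)+\rho^{-1}V(t_k,s_k^*)\big).$$
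Since $\kappa_k/\kappa_{k+1}\to1$, the restriction on $\omega$ gives (3.2). ∎

From now on we use (2.4) and write
$$\alpha_k=\frac{\psi_k}{1-\psi_k},\qquad Z_k=(1-\mu)V(s_k,r_k^*)+V(q_{k+1},t_k^*),\qquad C_0=\frac6{\varphi(1-\mu)}.$$
Whenever (3.2) holds, (2.1) and Step 1 give
$$\|r_k-s_k\|^2+\|s_k-q_{k+1}\|^2\le C_0Z_k,\qquad\varphi\|r_k-q_k\|\le\sigma_k\|q_k^*-q_{k-1}^*\|\le\sqrt{\pi_k}.\tag{3.3}$$

**Lemma 3.5.** *Put $w_k=(r_k^*-t_k^*)/\kappa_k$. Then $(s_k,w_k)\in\mathcal G$. For $y\in\operatorname{dom}h$ and every $k$ satisfying (3.2),*
$$(1+\alpha_k)V(y,q_{k+1}^*)+Z_k\le V(y,r_k^*)-\kappa_k\langle w_k,s_k-y\rangle+\alpha_k\big(h(y)-h(q_{k+1})\big).\tag{3.4}$$
*Moreover,*
$$V(y,r_k^*)\le V(y,q_k^*)+\sigma_k\big(V(y,q_k^*)-V(y,q_{k-1}^*)\big)+\pi_k/\varphi,\tag{3.5}$$
$$V(y,r_k^*)\le(1+\alpha_k)V(y,q_k^*)+\pi_k/(2\varphi\psi_k).\tag{3.6}$$

*Proof.* The first claim follows from Steps 1 and 2. By (2.3),
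$$V(y,t_k^*)=V(y,r_k^*)+V(s_k,t_k^*)-V(s_k,r_k^*)-\kappa_k\langle w_k,s_k-y\rangle.$$
We have $t_k^*=(1+\alpha_k)q_{k+1}^*$ and $\langle q_{k+1}^*,q_{k+1}-y\rangle=V(y,q_{k+1}^*)+h(q_{k+1})-h(y)$. So (2.3) also gives
$$(1+\alpha_k)V(y,q_{k+1}^*)+V(q_{k+1},t_k^*)=V(y,t_k^*)+\alpha_k\big(h(y)-h(q_{k+1})\big).$$
These two identities and (3.2) prove (3.4).

Let $e^*=q_k^*-q_{k-1}^*$. By (2.2),
$$V(y,r_k^*)\le V(y,q_k^*)+\sigma_k\langle e^*,q_k-y\rangle+\frac{\pi_k}{2\varphi}.$$
Again by (2.2), $\langle e^*,q_k-y\rangle\le V(y,q_k^*)-V(y,q_{k-1}^*)+\|e^*\|^2/(2\varphi)$, which yields (3.5). For (3.6), use instead
$$\sigma_k\langle e^*,q_k-y\rangle\le\sqrt{\pi_k}\,\|q_k-y\|\le\alpha_kV(y,q_k^*)+\frac{\pi_k}{2\varphi\alpha_k}.\qquad∎$$

**Theorem 3.6.** *Let Assumption 3.1 hold, and let the iterates be generated by Algorithm 3.2.*

(a) *If $\Omega_h\ne\emptyset$ and (1.4) holds, then $V(u,q_k^*)\to0$ for $u=\operatorname{Proj}(v^*)$. In particular, $\|q_k-u\|\to0$.*

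(b) *If $\Omega_h\cap\operatorname{int}\operatorname{dom}h\neq\emptyset$, the same conclusion holds without (1.4).*

(c) *If $\Omega_h=\emptyset$, then $V(\bar s_n,v^*)\to\infty$, where $\bar s_n$ is the mean of $s_1,\dots,s_n$ with weights $(1-\psi_k)\kappa_k$.*

*Proof.* For $\ell$ as in (2.7), put
$$B(x^*)=\sum_i\lambda_iV(y_i,x^*),\qquad b=\sum_i\lambda_ih(y_i).$$
By monotonicity, $\langle w_k,s_k-y_i\rangle\ge\langle y_i^*,s_k-y_i\rangle$. Thus (3.4) gives, for large $k$,
$$(1+\alpha_k)B(q_{k+1}^*)\le B(r_k^*)-\kappa_k\ell(s_k)+\alpha_kb.\tag{3.7}$$
With (3.6), this implies
$$(1-\psi_k)\kappa_k\ell(s_k)\le B(q_k^*)-B(q_{k+1}^*)+o(1).\tag{3.8}$$

*Proof of (c).* Summing (3.8) shows that $\limsup\ell(\bar s_n)\le0$. Hence $\liminf h(\bar s_n)\ge d(\ell)$ for every $\ell\in\mathcal K$. Lemma 2.3 now gives (c).

*Preparation for (a) and (b).* Let $y\in\Omega_h$, so that $\langle w_k,s_k-y\rangle\ge0$. By (3.4) and (3.5), Lemma 2.4 applies with
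$$\theta=1,\quad E_k=V(y,q_k^*),\quad\Delta_k=(E_k-E_{k-1})^+,\quad e_k=\alpha_kh(y)+\pi_k/\varphi.$$
Thus $\{V(y,q_k^*)\}$ is bounded for each $y\in\Omega_h$, and $\{q_k\}$ is bounded by (2.1).

Fix $\varepsilon>0$. By Lemma 2.3 we can fix $\ell\in\mathcal K$ with $h(u)-h(x)\le\varepsilon+\ell(x)$ for all $x$. Then (3.4) gives
$$(1+\alpha_k)V(u,q_{k+1}^*)+Z_k\le V(u,r_k^*)+\alpha_k\big(\varepsilon+\ell(q_{k+1})\big).\tag{3.9}$$

*Proof of (a).* The sequence $B(q_k^*)$ may be unbounded. We therefore include it in the energy with a vanishing weight:
$$F_k(x^*)=V(u,x^*)+\frac{\alpha_k}\kappa B(x^*).$$
Adding $\alpha_k/\kappa$ times (3.7) to (3.9), we obtain
$$(1+\alpha_k)F_k(q_{k+1}^*)+Z_k\le F_k(r_k^*)+\alpha_k\Big(\varepsilon+\ell(q_{k+1})-\frac{\kappa_k}\kappa\ell(s_k)+\frac{\alpha_kb}\kappa\Big).\tag{3.10}$$
Since $\{q_k\}$ is bounded and $\kappa_k\to\kappa$, (3.3) shows that
$$\alpha_k\Big(\ell(q_{k+1})-\frac{\kappa_k}\kappa\ell(s_k)\Big)\le o(\alpha_k)+O(\alpha_k)\sqrt{Z_k}\le Z_k+o(\alpha_k).\tag{3.11}$$

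To handle the inertia, put $\Delta_k=\big(F_{k-1}(q_k^*)-F_{k-1}(q_{k-1}^*)\big)^+$. The left inequality in (2.2), used at $q_k^*$ and at $q_{k-1}^*$, gives
$$\sigma_k|B(q_k^*)-B(q_{k-1}^*)|=O\big(\sigma_k\|q_k^*-q_{k-1}^*\|\big)=o(1).$$
As $F_k-F_{k-1}=(\alpha_k-\alpha_{k-1})B/\kappa$, inequality (3.5) yields
$$F_k(r_k^*)\le F_k(q_k^*)+\sigma\Delta_k+o(\alpha_k+\alpha_{k-1}).$$
Put $E_k=F_k(q_k^*)$ and $e_k=2\varepsilon(\alpha_k+\alpha_{k-1})$. By (3.10) and (3.11), for large $k$,
$$(1+\alpha_k)F_k(q_{k+1}^*)\le E_k+\sigma\Delta_k+e_k.\tag{3.12}$$
In particular, $\Delta_{k+1}\le\sigma\Delta_k+e_k$.

It remains to pass from $F_k$ to $F_{k+1}$. Since $1/\alpha_k=1/\psi_k-1$, condition (1.4) gives $c\in(0,1)$ with $\alpha_k/\alpha_{k+1}\ge1-c\alpha_k$ for large $k$. Hence $F_k\ge(1-c\alpha_k)F_{k+1}$. With $\theta=(1-c)/2$, the left side of (3.12) is therefore at least $(1+\theta\alpha_k)E_{k+1}$ for large $k$. Lemma 2.4, with its sequence $Z_k$ taken to be zero, gives
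$$\limsup V(u,q_k^*)\le\limsup E_k\le\frac{36\varepsilon}{(1-c)(1-\sigma)}.$$
The numbers $c$ and $\sigma$ do not depend on $\varepsilon$, so (a) follows.

*Proof of (b).* Let $y\in\Omega_h\cap\operatorname{int}\operatorname{dom}h$. Then $h\le M$ on a ball of some radius $\delta>0$ about $y$, so $V(y,x^*)\ge\delta\|x^*\|-M$. Hence $\{q_k^*\}$ is bounded, and so is $\{B(q_k^*)\}$.

Choose $N$ with $N\kappa\varepsilon/2>1+\sup_kB(q_k^*)$. Summing (3.8) from $k-N$ to $k$, we see that for every large $k$ some $j\in[k-N,k]$ satisfies $\ell(s_j)\le\varepsilon$. By (3.3),
$$\|q_{k+1}-s_j\|\le o(1)+2\sum_{i=k-N}^k\sqrt{C_0Z_i}.$$
Young's inequality gives a constant $M'$ with $\ell(q_{k+1})\le2\varepsilon+M'\sum_{i=k-N}^kZ_i$ for large $k$. By (3.9) and (3.5), Lemma 2.4 applies with $\theta=1$, $E_k=V(u,q_k^*)$, $\Delta_k=(E_k-E_{k-1})^+$ and
$$e_k=4\varepsilon\alpha_k+M'\alpha_k\sum_{i=k-N}^kZ_i.$$
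Thus $\limsup V(u,q_k^*)\le36\varepsilon/(1-\sigma)$ for every $\varepsilon>0$. ∎

The proof also gives an error bound, in the spirit of approximate source conditions in regularization theory [10]. We state it in the normalization (2.4).

**Proposition 3.7.** *Let Assumption 3.1 hold and $\Omega_h\neq\emptyset$. Take $\sigma_k=0$, $\kappa_1\le\omega\varphi/L$, $q_1^*=v^*$ and $\psi_k=2/(k+2)$. For $\ell$ as in (2.7), put $Q=\kappa_1^{-1}\sum\lambda_ih(y_i)+C_0\|\ell'\|^2/4$. Then, for all $k\ge1$,*
$$\frac\varphi2\|q_k-u\|^2\le V(u,q_k^*)\le h(u)-d(\ell)+\frac{8Q}k+\frac{2h(u)}{k^2}.$$

*Proof.* Here $\alpha_k=2/k$ decreases, and (3.10) holds for all $k$ with $\varepsilon=h(u)-d(\ell)$. By (3.3) and Young's inequality, $E_k=F_k(q_k^*)$ satisfies $(1+\alpha_k)E_{k+1}\le E_k+\alpha_k\varepsilon+\alpha_k^2Q$. Hence
$$(k+1)(k+2)E_{k+1}\le k(k+1)E_k+2(k+1)\varepsilon+8Q.$$
Sum this inequality and use $E_1\le h(u)+2Q$. ∎

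We close with a nonreflexive special case. Let $X=L^1$ over a probability space, and let $C$ be the set of probability densities. Let $h(x)=\int x\log x$ on $C$, and $h=+\infty$ elsewhere. This function is lower semicontinuous by Fatou's lemma and $1$-strongly convex by Pinsker's inequality. Moreover, $\nabla h^*(x^*)=e^{x^*}/\int e^{x^*}$, and $V$ is the Kullback–Leibler divergence. With $\Psi=0$ and $v^*=0$, Algorithm 3.2 becomes
$$r_k\propto q_k^{1+\sigma_k}q_{k-1}^{-\sigma_k},\qquad s_k\propto r_ke^{-\kappa_k\Phi r_k},\qquad q_{k+1}\propto\big(r_ke^{-\kappa_k\Phi s_k}\big)^{1-\psi_k}.\tag{3.13}$$
Lemma 2.2 and Theorem 3.6(a) give the following.

**Corollary 3.8.** *Let $\Phi:C\to L^\infty$ be monotone and Lipschitz, and let (1.4) hold. Suppose that the variational inequality $\langle\Phi u,x-u\rangle\ge0$ $(x\in C)$ has a solution of finite entropy. Then the iterates (3.13) converge in $L^1$ to the solution $u$ that minimizes $\int u\log u$, and $\int u\log(u/q_k)\to0$.*

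## 4 Examples

The examples are analytic, and all have $\sigma_k=0$. The first applies Proposition 3.7. The other two show that (1.4) cannot be removed and that its constant cannot be improved.

Both counterexamples use the fact that a dual variable can hold the iterates near a face for a long time. Cai et al. [5] identified this memory effect as a cause of slow convergence of unanchored methods. Irregular regularization parameters are also known to destroy convergence of continuous flows in Hilbert space [7]. For the present method, Theorem 3.6(b) shows that such a failure requires a boundary.

**Example 4.1 (a rate for matrix games).** Let $h(x)=\sum x_i\log(nx_i)$ on the simplex of $\mathbb R^n$. Let $v^*=0$, $\Psi=0$ and $\Phi x=Ax$ with $A^\top=-A$. Then $\Omega_h$ consists of the points of the simplex with $Ax\ge0$. The cone $\mathcal K$ contains $x\mapsto\langle A\lambda,x\rangle$ for every $\lambda\ge0$.

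By Tucker's theorem [22], some $y\in\Omega_h$ satisfies $y+Ay>0$ componentwise. Let $I$ be its support. Then $Ay$ vanishes on $I$ and is positive off $I$, and every solution is supported in $I$. Since $y$ lies in the relative interior of this face, there is a Lagrange multiplier $\lambda\ge0$ with $h(x)+\langle A\lambda,x\rangle\ge h(u)$ on the face.

For $\ell_t=\langle A(\lambda+ty),\cdot\rangle$ and some $\gamma>0$, we get
$$d(\ell_t)=-\log\Big(\frac1n\sum_ie^{-(A\lambda)_i-t(Ay)_i}\Big)\ge h(u)-O(e^{-\gamma t}),\qquad Q=O(1+t^2).$$
Take $t=\gamma^{-1}\log k$. With the parameters of Proposition 3.7, the last iterate approaches the maximum-entropy equilibrium $u$ at the rate $V(u,q_k^*)=O(\log^2k/k)$. The implied constant depends on the game.

**Example 4.2 (condition (1.3) is insufficient for the entropy).** On $C=[0,1]^2$ let
$$h(a,b)=H(a)+H(b),\qquad H(t)=t\log t+(1-t)\log(1-t).$$
Let $\Phi(a,b)=(-b,a-\frac12)$ and $\Psi=0$. This is a $2\times2$ zero-sum game with $\Omega_h=[\frac12,1]\times\{0\}$. Take $q_1^*=v^*=(-\log3,0)$, so that $u=(\frac12,0)$, and take a constant step $\kappa\le\omega\varphi/L$.

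*There is a sequence satisfying (1.3) and $\sum|\psi_{k+1}-\psi_k|<\infty$ for which $\{q_k\}$ has a cluster point that is not a solution.*

Write $q_k^*=(A_k,B_k)$ and $s_k=(a_k,b_k)$. Then $s_k^*-q_k^*=-\kappa\Phi q_k$ is uniformly bounded, and
$$A_{k+1}+\log3=(1-\psi_k)(A_k+\log3+\kappa b_k),\qquad B_{k+1}=(1-\psi_k)\big(B_k-\kappa(a_k-\tfrac12)\big).$$
By (3.4), $V(u,q_k^*)\le V(u,v^*)$ for every choice of weights. Since the first coordinate of $u$ is interior to $[0,1]$, this gives $|A_k+\log3|\le M$, with $M$ independent of the weights. Fix an integer $m\ge1$ with $Me^{-m}\le1/10$. For $n=1,2,\dots$ we alternate two phases.

*Waiting phase.* If the weights were zero from the current step onward, we would have $\inf_kB_k=-\infty$. Indeed, otherwise $b_k$ stays away from $0$. Then $A_k\to\infty$ and $a_k\to1$, which forces $B_k\to-\infty$. By continuity, finitely many steps with a sufficiently small constant weight in $(0,2^{-n})$ therefore make $B_k$ as negative as we wish.

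*Anchoring phase.* Take $m2^n$ steps with weight $2^{-n}$. If $B_k$ is sufficiently negative at the start, then $\sum\kappa b_k\le1/10$ over this phase. At its end, $A_k\le-\log3+1/5<-\log2$, so the first coordinate of $q_k$ is less than $1/3$.

The resulting weights have the stated properties, and $\{q_k\}$ has a cluster point whose first coordinate is at most $1/3$.

**Example 4.3 (the constant in (1.4) is sharp).** *There is a problem in Hilbert space satisfying Assumption 3.1, with $\Omega_h\ne\emptyset$, and a run of Algorithm 3.2 with $\limsup(1/\psi_k-1/\psi_{k+1})=1$, for which $\{q_k\}$ does not converge even weakly.*

*The problem.* Let $X=\mathbb R\times\ell^2$, with points $(g,m)$ and $m=(m_i)_{i\ge0}$. Put $\beta_i=2^{-i}$ and $K=\{m\in\ell^2:0\le m_i\le\varepsilon_i\}$. Here $\varepsilon_0=1$, and the other $\varepsilon_i>0$ are fixed below. On $\mathbb R\times K$ define
$$h(g,m)=\tfrac12(g+1)^2+\tfrac12\|m\|^2,\qquad\Psi(g,m)=\big(-\langle\beta,m\rangle,\ g\beta+N_K(m)\big),$$
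with $h=+\infty$ elsewhere. Take $\Phi=0$, $v^*=0$ and $\kappa_k\equiv1$. The operator $\Psi$ is the sum of a bounded skew operator and a normal cone, so it is maximal monotone. Its domain is $\operatorname{dom}h$, and $\Omega_h=\Psi^{-1}(0)=[0,\infty)\times\{0\}$.

Condition (R3) follows from Minty's theorem. Given $q_k^*=(\xi,\zeta)$, the point $s_k=(g,m)$ is the ordinary resolvent of $\Psi$ at $(\xi-1,\zeta)$:
$$g=\xi-1+\langle\beta,m\rangle,\qquad m=P_K(\zeta-g\beta).\tag{4.1}$$
We have $s_k^*=(g+1,\tau)$ and $q_{k+1}^*=(1-\psi_k)s_k^*$. In each coordinate, Step 1 permits both $\tau_i=m_i$ ("reset") and $\tau_i=\zeta_i-g\beta_i$ ("keep").

*The weights.* They come in blocks $n=1,2,\dots$. In block $n$ put $c=1+1/n$, and choose $0<\eta'<\eta<1$ with
$$\eta^{1-1/c}\le10^{-4}(c-1),\qquad(2+1/\eta)(4\eta'/\eta)^{1/c}<1/4.$$
For $T=T_n$, put
$$N=\lfloor(1-\eta')T/c\rfloor,\qquad f=\frac1{\eta T},\qquad\varepsilon_n=\frac f{\beta_n},\qquad\delta=\frac{\varepsilon_n}{\beta_n}.$$
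The block has $N+5$ steps, numbered $j=0,\dots,N+4$, with weights $\psi_j=1/P_j$, where $P_j=T-cj$. Choose $T_n$ increasing in $n$ and so large that $\eta'T\ge2000n$, $\delta\le10^{-4}(c-1)$ and
$$(2+1/\eta)\prod_{j<N,\ P_j\le\eta T/4}(1-\psi_j)\le\frac14.\tag{4.2}$$
This is possible because the product tends to $(4\eta'/\eta)^{1/c}$ as $T\to\infty$.

The weights satisfy (1.3), since in block $n$ they are at most $10^{-3}/n$ and their sum is at least $1/4$. The difference $1/\psi_k-1/\psi_{k+1}$ equals $1+1/n$ inside block $n$ and is negative between blocks. Its upper limit is therefore $1$. Also, $\sum_{i\ge1}\beta_i\varepsilon_i\le10^{-3}$.

Start from $q_1^*=(1.1,0)$. We show that if a block starts from $(\xi_0,0)$ with $1.1\le\xi_0\le1.5$, then its first dual coordinate satisfies $\xi_N\le1/2$, and the next block starts in the same way.

*The first $N$ steps.* Reset coordinate $n$ and keep all others, except that at step $N-1$ all coordinates are reset. First compute these steps with $m_i$ constrained to vanish for $i\ne n$. Then
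$$g_j=\xi_j-1+f_j,\qquad\xi_{j+1}=(1-\psi_j)(g_j+1),$$
where $f_j\in[0,f]$ is the value of $\beta_nm_n$. Since $\zeta_n\ge0$, we have $f_j=f$ whenever $g_j\le-\delta$.

Put $p_j=\prod_{l<j}(1-\psi_l)$. At step $j$, each coordinate $i\neq n$ satisfies $\zeta_i-g_j\beta_i=-\beta_ip_j\sum_{l\le j}g_l/p_l$. By (4.1), the constrained steps are the true steps provided that
$$\sum_{l\le j}g_l/p_l\ge0\qquad(j<N).\tag{4.3}$$

Bernoulli's inequality gives $(1-\psi_l)^c\ge P_{l+1}/P_l$, so $p_j\ge(P_j/T)^{1/c}$. Since $c>1$, comparison with an integral yields
$$\sum_{j<N,\ P_j\le xT}\frac1{p_j}\le\frac{T\,x^{1-1/c}}{c-1}\qquad(0<x\le1).\tag{4.4}$$
We use three lower bounds for $g_j$.

- If $j\le T/200$, then $p_j\ge0.99$ and $g_j\ge1.1p_j-1\ge1/20$. These initial terms contribute at least $T/4000$ to the sum in (4.3).
- If $P_j\ge\eta T$, then $g_j\ge-\delta$. Indeed, at a first violation we would have $f_j=f\ge\psi_{j-1}$. This gives $g_j+1\ge(1-\psi_{j-1})(1-\delta)+f\ge1-\delta$, a contradiction.
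- Always $g_j\ge-1$, because $\xi_j\ge0$.

By (4.4), the negative terms have total size at most $T(\delta+\eta^{1-1/c})/(c-1)\le T/5000$. This proves (4.3).

Next, $\xi_{j+1}\le(1-\psi_j)(\xi_j+f)$, so $\xi_j\le2+1/\eta$ for $j\le N$. When $P_j\le\eta T/4$ we have $f\le\psi_j/4$, and hence $\xi_{j+1}-\frac14\le(1-\psi_j)(\xi_j-\frac14)$. By (4.2), $0\le\xi_N\le\frac12$.

*The last five steps.* Reset every coordinate. These steps start from $(\xi-1,\zeta_0)=(-a,0)$ with $\frac12\le a\le1$. Without the anchor and the coordinates $i\ge1$, formula (4.1) would give the successive pairs
$$(-\tfrac a2,\tfrac a2),\quad(0,\tfrac a2),\quad(\tfrac a4,\tfrac a4),\quad(\tfrac a4,0),\quad(\tfrac a4,0).$$
The planar resolvent is nonexpansive. At each step, the coordinates $i\ge1$ perturb its argument by at most $10^{-3}$, and the anchor perturbs its value by at most $2\cdot10^{-3}$. The accumulated error is therefore at most $0.015$.

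In the fifth step, then, $g\ge0.11$ and $\zeta_0\le0.015$, while $\zeta_i\le\varepsilon_i\le10^{-4}\beta_i$ for $i\ge1$. So $m=0$ by (4.1). The next block starts from $(\xi,0)$ with $1.1\le\xi\le1.5$, as claimed.

The first coordinate $\xi-1$ of $q_k$ is thus at least $1/10$ infinitely often and at most $-1/2$ infinitely often.

## 5 Conclusions

For the self-adaptive inertial Halpern–Tseng method, strong convergence needs neither reflexivity of the space nor smoothness of the strongly convex kernel. It is enough that the resolvent steps exist, that the kernel is finite at some solution, and that the weights satisfy (1.3) and (1.4). Condition (1.4) is superfluous when an interior solution exists, and its constant is optimal in general. Example 4.3 uses the freedom in choosing subgradients. We have not determined the best constant for a fixed smooth kernel such as the entropy, for which Example 4.2 shows that some condition beyond (1.3) is needed.
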